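\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}

\title{Minimax Impulse Hedging with One Asset: a Representation of the Value for General Payoffs and Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic minimax impulse control problem of hedging a European claim on one asset, whose price moves with bounded speed and may stay at rest. The payoff need not be convex or continuous. The impulse cost may depend on the price. It is non-increasing in time and concave in the size of a purchase and of a sale, with or without a fixed fee. We give an exact formula for the value and prove that two-threshold strategies are $\varepsilon$-optimal. For fixed plus proportional costs, the formula reduces the game to a closed equation for two functions of time and price. In the interval market with proportional costs and an upper semicontinuous payoff, these functions are values of an optimal stopping problem for Brownian motion. If the payoff is continuous and positions are closed at the trading rates, they form the unique viscosity solution of a $2\times2$ first order system. We also price the digital option in closed form, under a condition on the closing rate.
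\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games; Interval market model; Transaction costs; Optimal stopping; Viscosity solution

\section{Introduction}

This paper determines the value of the finite horizon minimax impulse game that arises in hedging an option on a single asset.

Differential games in which one player acts by impulses were studied by Yong \cite{Y}. In finite horizon, El Farouq, Barles and Bernhard \cite{EBB} characterized the value as the unique viscosity solution of an Isaacs quasi-variational inequality. El Asri \cite{E} treated unbounded data and state dependent impulse costs. The application behind this work is the interval market model \cite{book} (see also \cite{K}). There the rate of return of an asset is an arbitrary function with values in a given interval, and the value of the game is the least capital that covers an option.

A uniqueness theorem does not tell what this capital is, or how to hedge. For calls and puts under purely proportional costs, Bernhard, El Farouq and Thiery \cite{BET} expressed the value through two coupled linear first order equations. The uniqueness result needed for their verification was proved in \cite{EB}. Digital options were studied separately, by a synthesis approach \cite{TBO}. To our knowledge no representation was available for general payoffs. Nor was there one, even for a call, when each trade carries a fixed fee as in \cite{EBB,E}. Such a fee destroys convexity in the portfolio, so the duality theory of \cite{JK,RZ,DS} does not apply. The closest result is the dual formula of Bank and Dolinsky \cite[Lemma 4.1]{BD}, which concerns the binomial model with a convex payoff and a pure fixed fee.

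Our purpose is to remove the restrictions on the payoff and on the cost together. We obtain four results.
\begin{itemize}
\item For any payoff that is locally bounded above, and any cost that is non-increasing in time and concave on each side of zero, the value is given by an exact formula (Theorem \ref{th:main}). With fixed plus proportional costs the portfolio variable drops out of the resulting equation. This equation has a unique solution bounded from below when the fees are bounded away from zero and the payoff is upper semicontinuous and bounded from below (Theorem \ref{th:uniq}).
\item In the interval market with proportional costs, the price of any upper semicontinuous payoff is obtained by stopping a Brownian motion optimally (Theorem \ref{th:stop}).
\item If moreover the payoff is continuous and the closing rates equal the trading rates, the price is characterized by a nonlinear version of the system of \cite{BET} (Theorem \ref{th:visc}).
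\item In the same market, under condition (\ref{cond}) on the closing rate, the price of the digital option is an explicit Bessel integral (Theorem \ref{th:dig}).
\end{itemize}
We use throughout that there is one asset and that its price may stay at rest. We make no claim about the general games of \cite{EBB,E}, and we use none of their results.

The proof compares the game with a relaxed one. In the relaxed game the hedger trades at an ask price after a rise and at a bid price after a fall, but in whichever direction he likes. This makes each step linear in the portfolio. The main point is that, once he is also required to cover the payoff between those two prices, the relaxation gains him nothing.

Several ingredients are borrowed. An opponent who turns only after a move of the minimizer appears in \cite{BD} and \cite{CYLK}. Trading at the ask after a rise and at the bid after a fall is the replication rule of Boyle and Vorst \cite{BV} for a call. Concave envelopes over the bid--ask interval are used in discrete time in \cite{RZ}. Brownian motion on an intrinsic clock appears in frictionless pathwise hedging in \cite{V}.

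Section 2 contains the model and the definitions. Section 3 proves the representation formula, and Section 4 studies the reduced equation. Sections 5, 6 and 7 deal with proportional costs: the stopping problem, the viscosity characterization and the digital option.

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Let $I\subset\R$ be an open interval and $\mathcal K=[\tau^-,\tau^+]$, with $\tau^-<0<\tau^+$. The state consists of the price $y\in I$ and the number $\theta\in\R$ of shares held. From $(t,x,\theta)$, $t\in[0,T]$, it evolves by
\begin{equation}
\dot y(s)=f(s,y(s),\tau(s)),\quad y(t)=x,\qquad \theta(s)=\theta+\sum_{t_i\le s}\xi_i .
\end{equation}
The maximizer chooses $\tau$ in the set $\Omega$ of measurable maps $[t,T]\to\mathcal K$. The minimizer, or hedger, chooses an impulse control. This is a finite list $(t_i,\xi_i)_{1\le i\le N}$ with $t\le t_1\le\dots\le t_N\le T$ and $\xi_i\ne0$. An impulse is a \emph{purchase} if $\xi_i>0$ and a \emph{sale} if $\xi_i<0$. The hedger pays
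\begin{equation}
J=-\int_t^T\theta(s)\dot y(s)\,ds+\sum_{i=1}^N C(t_i,y(t_i),\xi_i)+G(y(T),\theta(T)).
\end{equation}

\begin{defi}
A strategy is a map $\varphi$ from $\Omega$ to impulse controls with the following property. For every $s\in[t,T]$, if $\tau_1=\tau_2$ on $[t,s)$, then $\varphi(\tau_1)$ and $\varphi(\tau_2)$ have the same list of impulses at times $\le s$.
\end{defi}

The number of impulses may depend on $\tau$ and need not be bounded. The value is
$$v(t,x,\theta)=\inf_\varphi\sup_{\tau\in\Omega}J .$$
We write $v_j$ for the infimum over strategies that never use more than $j$ impulses.

\subsection{Assumptions}

\noindent{\bf (H1)} The function $f$ is continuous, and locally Lipschitz in $y$ uniformly in $(s,\tau)$. All trajectories exist in $I$ up to time $T$. Moreover
$$f(s,y,\tau^-)\le f(s,y,\tau)\le f(s,y,\tau^+),\qquad f(s,y,\tau^-)<f(s,y,0)=0<f(s,y,\tau^+).$$

\noindent{\bf (H2)} The cost $C$ is non-increasing in time. There are non-decreasing functions $a,b:I\to\R$ with $b(y)\le y\le a(y)$, and sets of \emph{tariffs}
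$$\cQ^+(t,y)\subset[a(y),\infty)\times[0,\infty),\qquad \cQ^-(t,y)\subset(-\infty,b(y)]\times[0,\infty),$$
such that
\begin{equation}\label{cost}
C(t,y,\xi)=\min_{(n,k)\in\cQ^\pm(t,y)}\,[(n-y)\xi+k]\qquad\text{for }\pm\xi>0 .
\end{equation}
We call $n$ the \emph{unit price} and $k$ the \emph{fee} of the tariff $(n,k)$.

\medskip
\noindent{\bf (H3)} The terminal cost is
\begin{equation}\label{term}
G(y,\theta)=\sup_{m\in\R}\,[\Phi(y,m)-\theta(m-y)],\qquad \Phi:I\times\R\to[-\infty,\infty).
\end{equation}
For each $y$, the set $\{m:\Phi(y,m)>-\infty\}$ is non-empty and contained in $[b(y),a(y)]$. The function $\Phi$ is bounded above when $y$ ranges over a compact subset of $I$.

\medskip
These assumptions hold throughout. They cover two main examples.

(a) Let $C\ge0$ be non-increasing in $t$, and concave in $\xi$ on $(0,\infty)$ and on $(-\infty,0)$. Let $G=g(y)$ be locally bounded above. Take $a(y)=b(y)=y$ and $\Phi(y,y)=g(y)$, and take the supporting lines of $C$ as tariffs.

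(b) \emph{Fixed plus proportional costs} correspond to one tariff on each side:
\begin{equation}\label{single}
\cQ^+(t,y)=\{(a(y),\alpha^+(t,y))\},\qquad \cQ^-(t,y)=\{(b(y),\alpha^-(t,y))\}.
\end{equation}
Suppose the claim pays $g(y)$ and the final position is closed at bid and ask prices $b_0(y)\le a_0(y)$ lying in $[b(y),a(y)]$. Then $\Phi(y,m)=g(y)$ for $m\in[b_0(y),a_0(y)]$, and $\Phi=-\infty$ elsewhere.

\subsection{Portfolios and orders}

We identify a portfolio with the affine function, or \emph{line}, $\ell$ such that $\ell(m)$ is its worth when the shares are valued at $m$. Its slope is $\theta$. The line does not change between impulses. An impulse $\xi$ charged at the tariff $(n,k)$ replaces it by
\begin{equation}\label{rot}
m\mapsto\ell(m)+\xi(m-n)-k .
\end{equation}
In particular,
\begin{equation}\label{mono}
\text{purchases at unit prices $\ge m$ and sales at unit prices $\le m$ do not increase $\ell(m)$.}
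\end{equation}
Let $\ell$ be the initial line and $\ell_T$ the final one. Then $J\le\ell(x)$ means $\ell_T(y(T))\ge G(y(T),\theta(T))$. By (\ref{term}) this is equivalent to
\begin{equation}\label{safe}
\ell_T\ge\Phi(y(T),\cdot)\quad\text{on }\R .
\end{equation}
We call $\ell$ \emph{safe} at $(t,x)$ if some strategy ensures (\ref{safe}) for all $\tau$. Thus $v(t,x,\theta)$ is the infimum of $\ell(x)$ over the safe lines of slope $\theta$.

The \emph{rising} and \emph{falling rays} from $(t,x)$ are the trajectories of the constant controls $\tau^+$ and $\tau^-$. Let $R(t,x)$ be the compact interval they sweep up to time $T$. For $z\in R(t,x)$, let $h(t,x,z)$ be the time at which one of them passes through $z$. Set
\begin{equation}
\Gamma(t,x,m)=\sup_{y\in R(t,x)}\Phi(y,m).
\end{equation}

\begin{lem}\label{lem:ray}
(i) A trajectory that starts from $x$ at a time $\ge t$ stays in $R(t,x)$, and does not reach $z$ before time $h(t,x,z)$.

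(ii) Let $(s,z)$ lie on the rising ray from $(t,x)$. Then $R(s,z)\subset R(t,x)$, and $\Gamma(s,z,m)=\Gamma(t,x,m)$ for $m>a(z)$. On the falling ray the same holds with $m<b(z)$.
\end{lem}

\begin{proof}
Extend the trajectory back to time $t$ with the control $0$. By comparison of scalar differential equations it lies between the two rays. This gives (i) and the inclusion in (ii). The rising ray from $(s,z)$ continues the one from $(t,x)$, so $R(s,z)$ and $R(t,x)$ have the same points to the right of $z$. If $m>a(z)$ and $\Phi(y,m)>-\infty$, then $a(y)>a(z)$, and so $y>z$. The equality follows. The falling ray is symmetric.
\end{proof}

\begin{defi}
A \emph{buy order} at $(t,x)$ is a quadruple $o=(s,z,n,k)$, where $(s,z)$ lies on the rising ray from $(t,x)$, $t\le s\le T$, and $(n,k)\in\cQ^+(s,z)$. We also admit the \emph{void} buy order, for which $z=n=+\infty$. \emph{Sell orders} are defined with the falling ray, $\cQ^-$ and $-\infty$. The sets of buy and sell orders are denoted by $\cO^+(t,x)$ and $\cO^-(t,x)$.

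Let $u:[0,T]\times I\times\R\to[-\infty,+\infty]$. A line $\ell$ \emph{covers} the order $o$ at $(t,x)$ relative to $u$ if $\ell\ge\Gamma(t,x,\cdot)$ on the closed interval between $x$ and $n$ and, unless $o$ is void,
$$\ell(n)>k+u(s,z,n).$$
\end{defi}

The unit prices $n^-$ and $n^+$ of a sell order and a buy order at $(t,x)$ always satisfy
\begin{equation}\label{order}
n^-\le b(x)\le x\le a(x)\le n^+ .
\end{equation}

\begin{defi}
We let $\cM[u](t,x,m)$ be the infimum of $\ell(m)$ over all lines that cover at $(t,x)$, relative to $u$, a sell order and a buy order with $n^-\le m\le n^+$. We also put
\begin{multline}\label{P}
P[u](t,x,\theta)=\max_{\pm}\ \inf_{(s,z,n,k)\in\cO^\pm(t,x)}\ \max\Big\{k+u(s,z,n)-\theta(n-x),\\
\sup_{m\text{ between }x\text{ and }n}[\Gamma(t,x,m)-\theta(m-x)]\Big\}.
\end{multline}
For a void order the first entry in the braces is omitted.
\end{defi}

Equivalently, $P[u](t,x,\theta)$ is the infimum of $\ell(x)$ over the lines of slope $\theta$ that cover a sell order and a buy order.

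The operator $\cM$ is monotone, so we may define
\begin{equation}
U_0=+\infty,\qquad U_{j+1}=\cM[U_j],\qquad U=\lim_{j\to\infty}\downarrow U_j .
\end{equation}
Only void orders can be covered relative to $U_0$. Hence $U_1(t,x,\cdot)$ is the infimum of the affine majorants of $\Gamma(t,x,\cdot)$. A line covers an order relative to $U$ if and only if it does so relative to some $U_j$. Therefore
\begin{equation}\label{fix}
U=\cM[U],\qquad P[U]=\inf_jP[U_j].
\end{equation}

\section{The value function}

\subsection{From a strategy to a finite tree of orders}

\begin{pro}\label{pro:nec}
If $\ell$ is safe at $(t,x)$ and has slope $\theta$, then $P[U_j](t,x,\theta)\le\ell(x)$ for some $j$. If safety is ensured with at most $j$ impulses, this $j$ may be used.
\end{pro}

\begin{proof}
Let $\varphi$ ensure (\ref{safe}). For each triple (time, price, size), fix a minimizing tariff in (\ref{cost}). Every impulse then has a unit price and a fee.

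\emph{Step 1: the tree.} A node is a pair $\nu=(\tau,i)$, where $\tau\in\Omega$ and $i\ge0$ is at most the number of impulses of $\varphi(\tau)$. Let $s_\nu$, $z_\nu$, $n_\nu$ and $k_\nu$ be the time, price, unit price and fee of the $i$-th impulse, and let $\ell_\nu$ be the line just after it. The root is $(0,0)$, with $s_\nu=t$, $z_\nu=n_\nu=x$ and $\ell_\nu=\ell$.

Let $\tau_\nu^\pm$ equal $\tau$ on $[t,s_\nu)$ and $\tau^\pm$ afterwards. The first $i$ impulses of $\varphi(\tau_\nu^\pm)$ are those of $\varphi(\tau)$.

Among the purchases of $\varphi(\tau_\nu^+)$ of index $>i$, choose one with the \emph{least unit price}, say of index $i'$. The upper child of $\nu$ is $\nu'=(\tau_\nu^+,i')$. The buy order of $\nu$ is $(s_{\nu'},z_{\nu'},n_{\nu'},k_{\nu'})\in\cO^+(s_\nu,z_\nu)$. If there is no such purchase, there is no upper child and the order is void. The lower child and the sell order are defined in the same way, from a sale of $\varphi(\tau_\nu^-)$ with the greatest unit price.

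The tree generated from the root is finite. Otherwise K\"onig's lemma gives an infinite branch $(\tau_p,i_p)_{p\ge0}$. Its times $s_p$ are non-decreasing, $i_p\ge p$, and $\tau_q=\tau_p$ on $[t,s_p)$ for $q\ge p$. So there is a control $\tau_\infty$ that equals $\tau_p$ on $[t,s_p)$ for every $p$. Then $\varphi(\tau_\infty)$ has at least $i_p$ impulses for every $p$, which is impossible. If $\varphi$ uses at most $j$ impulses, the height of the tree is at most $j$.

\emph{Step 2: three inequalities.} Let $n^-$ and $n^+$ be the unit prices of the orders of a node $\nu=(\tau,i)$. We claim that
\begin{gather}
n^-\le n_\nu\le n^+,\label{c1}\\
\ell_\nu(n_{\nu'})\ge k_{\nu'}+\ell_{\nu'}(n_{\nu'})\quad\text{for each child }\nu',\label{c2}\\
\ell_\nu\ge\Gamma(s_\nu,z_\nu,\cdot)\quad\text{on }[n^-,n^+].\label{c3}
\end{gather}

At the root, (\ref{c1}) is (\ref{order}). If $\nu$ is an upper child, then $\tau_\nu^+=\tau$. The purchases of index $>i$ were therefore candidates when $\nu$ was chosen, and so $n^+\ge n_\nu$. Also $n^-\le a(z_\nu)\le n_\nu$. Lower children are symmetric.

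For (\ref{c2}), let $\nu'$ be the upper child, so that $n_{\nu'}=n^+$. Consider the impulses of $\varphi(\tau_\nu^+)$ strictly between $\nu$ and $\nu'$. The purchases have unit prices $\ge n^+$ by the choice of $\nu'$. The sales occur at prices $\le z_{\nu'}$, so their unit prices are at most $b(z_{\nu'})\le n^+$. By (\ref{mono}), none of these impulses increases the value of the line at $n^+$. By (\ref{rot}), the impulse of $\nu'$ lowers this value by $k_{\nu'}$. The lower child is symmetric.

For (\ref{c3}), take $y\in R(s_\nu,z_\nu)$ and $m\in[n^-,n^+]\cap[b(y),a(y)]$. By symmetry suppose $y\ge z_\nu$. Use the control $\tau_\nu^+$ until time $h(s_\nu,z_\nu,y)$ and the control $0$ afterwards. Consider the impulses of index $>i$.
\begin{itemize}
\item All sales occur at prices $\le y$. Their unit prices are at most $b(y)\le m$.
\item Purchases made up to and including the arrival time are purchases of $\varphi(\tau_\nu^+)$. Their unit prices are at least $n^+\ge m$.
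\item Later purchases occur at the price $y$. Their unit prices are at least $a(y)\ge m$.
\end{itemize}
Thus (\ref{mono}) and (\ref{safe}) give $\ell_\nu(m)\ge\ell_T(m)\ge\Phi(y,m)$.

\emph{Step 3: induction on the height.} Let $\nu$ have height at most $j$, where leaves have height $0$. We show that $\ell_\nu+\varepsilon$ covers both orders of $\nu$ relative to $U_j$, for every $\varepsilon>0$. By (\ref{c1}) this implies
\begin{equation}\label{c4}
U_{j+1}(s_\nu,z_\nu,n_\nu)\le\ell_\nu(n_\nu).
\end{equation}
For $j=0$ both orders are void, and (\ref{c3}) suffices. For $j\ge1$ we combine (\ref{c3}) and (\ref{c2}) with (\ref{c4}) for the children, whose heights are at most $j-1$. The assertion at the root proves the proposition.
\end{proof}

\subsection{From orders to a threshold strategy}

A \emph{threshold strategy} works as follows. At the start and after each impulse, at the current price $z$, it fixes two levels $z^-\le z\le z^+$, possibly infinite, and two sizes $\xi^-<0<\xi^+$. It waits until the price first equals one of the levels, and then trades the corresponding size. If $z^-=z^+$, it buys. The levels and sizes depend only on the past sequence of purchases and sales, and not on their dates.

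The definition of $\cM$ does not require a buy order to result in a purchase. The next proof shows that this can always be arranged.

\begin{pro}\label{pro:suf}
Suppose that $\ell$ covers a sell order and a buy order at $(t,x)$ relative to $U_j$. Then there is a threshold strategy with at most $j$ impulses that makes $\ell$ safe at $(t',x)$ for every $t'\in[t,T]$.
\end{pro}

\begin{proof}
We use strong induction on $j$.

\emph{Step 1: choice of the orders.} Let $i\le j$ be the \emph{least} index such that $\ell$ covers some buy order at $(t,x)$ relative to $U_i$. Let $o^+=(s,z,n,k)$ be such an order. It is void exactly when $i=0$.

Suppose $i\ge1$. Then $\ell(n)>k+\cM[U_{i-1}](s,z,n)$. So there is a line $\ell_1$ with
\begin{equation}\label{l1}
\ell_1(n)+k<\ell(n)
\end{equation}
that covers at $(s,z)$, relative to $U_{i-1}$, a sell order and a buy order $o_1$ of unit price $n_1\ge n$.

We claim that $\ell_1$ has a greater slope than $\ell$. If not, (\ref{l1}) gives $\ell>\ell_1$ on $[n,\infty)$. The order $o_1$ is also a buy order at $(t,x)$. On $[x,n]$ we have $\ell\ge\Gamma(t,x,\cdot)$, because $\ell$ covers $o^+$. For $n<m\le n_1$ we have $m>a(z)$, and Lemma \ref{lem:ray} gives
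$$\ell(m)>\ell_1(m)\ge\Gamma(s,z,m)=\Gamma(t,x,m).$$
If $o_1$ is not void, then also $\ell(n_1)>\ell_1(n_1)$. Hence $\ell$ covers $o_1$ at $(t,x)$ relative to $U_{i-1}$. This contradicts the minimality of $i$.

Let $\xi^+>0$ be the slope of $\ell_1-\ell$. In the same way we choose a sell order $o^-$ and, if it is not void, a size $\xi^-<0$.

\emph{Step 2: the strategy.} Take as levels the prices $z^\pm$ of the orders $o^\pm$, and start from $(t',x)$.

Suppose that no level is reached by time $T$. Then $z^-<y(T)<z^+$, so $[b(y(T)),a(y(T))]\subset[n^-,n^+]$. Also $y(T)\in R(t,x)$. Since $\ell\ge\Gamma(t,x,\cdot)$ on $[n^-,n^+]$, condition (\ref{safe}) holds. This settles in particular the case $j=0$.

Suppose that the purchase is triggered at time $s'$. By Lemma \ref{lem:ray}, $s'\ge s$. Therefore
$$C(s',z,\xi^+)\le C(s,z,\xi^+)\le(n-z)\xi^++k .$$
The new line has the slope of $\ell_1$, and it lies above $\ell_1$ by (\ref{rot}) and (\ref{l1}). By the induction hypothesis, a threshold strategy that does not depend on $s'$ makes $\ell_1$ safe at $(s',z)$ with at most $i-1$ impulses. We continue with that strategy. A sale is handled symmetrically.
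\end{proof}

\subsection{The representation formula}

We can now state the main result.

\begin{theo}\label{th:main}
Under (H1)--(H3), with $P$ given by (\ref{P}),
$$v_j=P[U_j]\quad\text{for all }j\ge0,\qquad v=\lim_{j\to\infty}v_j=P[U].$$
For every initial state and every $\varepsilon>0$, some threshold strategy with a bounded number of impulses is $\varepsilon$-optimal. Moreover
\begin{equation}\label{leg}
U(t,x,m)=\inf_{\theta\in\R}\,[v(t,x,\theta)+\theta(m-x)]\qquad\text{for }b(x)\le m\le a(x).
\end{equation}
\end{theo}

\begin{proof}
Proposition \ref{pro:nec} gives $P[U_j]\le v_j$ and $P[U]\le v$. Proposition \ref{pro:suf} gives $v\le v_j\le P[U_j]$, using only threshold strategies. Together with (\ref{fix}), this proves the formulas. The value is finite, since $G(x,\theta)\le P[U]\le P[U_0]<\infty$, so the assertion on $\varepsilon$-optimality follows too. If $b(x)\le m\le a(x)$, the constraint $n^-\le m\le n^+$ in the definition of $\cM$ is automatic by (\ref{order}). Then $U=\cM[U]$ and $v=P[U]$ give (\ref{leg}).
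\end{proof}

Put
$$U^+(t,x)=U(t,x,a(x)),\qquad U^-(t,x)=U(t,x,b(x)).$$

\begin{cor}\label{cor:two}
For fixed plus proportional costs (\ref{single}), the function $v(t,x,\cdot)$ is determined through (\ref{P}) by $U^+$ on the rising ray and $U^-$ on the falling ray from $(t,x)$. The equation $U=\cM[U]$, taken at $m=a(x)$ and $m=b(x)$, is a closed system for $(U^+,U^-)$.
\end{cor}

\begin{proof}
Every non-void order has $n=a(z)$ or $n=b(z)$.
\end{proof}

Thus $v$, although it need not be convex in $\theta$, is recovered from its Legendre transform (\ref{leg}) at two points for each time and price.

\begin{rem}
Let $v^\alpha$ be the value when a fee $\alpha>0$ is added to $C$, so that the cost has a positive lower bound as in \cite{EBB,E}. Then $v\le v^\alpha\le v_j+j\alpha$. By Theorem \ref{th:main}, $v^\alpha\downarrow v$ as $\alpha\downarrow0$, even for discontinuous payoffs.
\end{rem}

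\section{The reduced equation and uniqueness of its solution}

From now on $\Phi$ is upper semicontinuous. Then $\Gamma(t,x,\cdot)$ is upper semicontinuous and equals $-\infty$ outside a compact set. For any $\phi:\R\to[-\infty,\infty)$ with these two properties, put
$$\widehat\phi(m)=\max\{\E\,\phi(X):\ X\text{ takes at most two values},\ \E X=m\}.$$
By Carath\'eodory's theorem, $\widehat\phi$ is the least concave majorant of $\phi$. By compactness, the maximum is attained and $\widehat\phi$ is upper semicontinuous. So $\widehat\phi$ is also the infimum of the affine majorants of $\phi$.

Let $u<+\infty$, and let $o=(o^-,o^+)$ be a pair of orders at $(t,x)$. Define $\phi_{o,u}$ as $\Gamma(t,x,\cdot)$ on $[n^-,n^+]$ and $-\infty$ outside, with one change: at the unit price $n$ of a non-void order, the value is raised to $k+u(s,z,n)$ if this is larger. The preceding remarks give
\begin{equation}\label{dual}
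\cM[u](t,x,m)=\inf_{o:\ n^-\le m\le n^+}\widehat{\phi_{o,u}}(m).
\end{equation}
Hence $U=\cM[U]$ is the dynamic programming equation of a game on a martingale. The minimizer places two orders. The maximizer either stops the martingale between them and receives $\Gamma$, or lets it reach an order, receives the fee and continues.

Let $H(t,x)$ be the convex hull of $\{m:\Gamma(t,x,m)>-\infty\}$.

\begin{theo}\label{th:uniq}
The function $U$ is the largest solution of $u=\cM[u]$. Suppose that $\Phi$ is upper semicontinuous and bounded from below where it is finite, and that all fees are at least some $\alpha>0$. Then $U$ is the only solution that is bounded from below on $\{(t,x,m):m\in H(t,x)\}$. The same holds for the closed system of Corollary \ref{cor:two}.
\end{theo}

\begin{proof}
Any solution satisfies $u\le U_j$ for all $j$, by induction. This is the first assertion.

Adding a constant, we may assume that $\Phi\ge0$ where it is finite. Then $\{\Gamma(t,x,\cdot)>-\infty\}$ is compact. So $U_1$, and with it every solution, equals $-\infty$ outside $H(t,x)$.

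\emph{Step 1: $U_j\ge0$ on $H$.} This is clear for $j=0$. Assume it for $j$. Let $m\in H(t,x)$, and let $\ell$ cover, relative to $U_j$, two orders with $n^-\le m\le n^+$. Put $p=\max H(t,x)$. If $p\le n^+$, then $\ell(p)\ge\Gamma(t,x,p)\ge0$. If $p>n^+$, write the buy order as $(s,z,n^+,k)$. By Lemma \ref{lem:ray}, $p\in H(s,z)$. This interval also contains a point $\le a(z)\le n^+$. So $n^+\in H(s,z)$, and $\ell(n^+)\ge0$. In both cases $\ell$ is non-negative at some point $\ge m$. Likewise it is non-negative at some point $\le m$. Hence $\ell(m)\ge0$.

\emph{Step 2: uniqueness.} We use the usual scaling argument for impulse problems, as in \cite{E}. Let $u$ be a solution that is bounded from below on $H$. Fix a compact interval $I_0\subset I$ and $\lambda\in(0,1)$. Put
$$M=\sup\{(\lambda U-u)(t,x,m):\ R(t,x)\subset I_0,\ m\in H(t,x)\},\qquad M'=(M-(1-\lambda)\alpha)^+ .$$
Then $M<\infty$, because $U\le U_1$. The condition $R(t,x)\subset I_0$ passes from $(t,x)$ to the points of its rays.

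Suppose $R(t,x)\subset I_0$ and $\ell$ covers an order at $(t,x)$ relative to $u$. We claim that $(\ell+M')/\lambda$ covers it relative to $U$. The condition on $\Gamma$ is preserved, since $\Gamma\ge0$ where it is finite. For a non-void order with $n\in H(s,z)$,
$$\ell(n)+M'>k+u(s,z,n)+M-(1-\lambda)\alpha\ge\lambda\,[k+U(s,z,n)].$$
If $n\notin H(s,z)$, then $U(s,z,n)=-\infty$ and there is nothing to check.

It follows that $\lambda U\le u+M'$ at $(t,x)$. So $M\le M'$, which forces $M\le0$. Letting $\lambda\uparrow1$ and enlarging $I_0$ gives $U\le u$. For the closed system, restrict $m$ to $\{a(x),b(x)\}$ throughout.
\end{proof}

\section{Proportional costs and optimal stopping}

In the rest of the paper we work in the interval market with proportional costs:
\begin{equation}\label{IM}
\begin{gathered}
I=(0,\infty),\qquad f(s,y,\tau)=\tau y,\qquad a(y)=Ay,\qquad b(y)=By,\\
\cQ^+(t,y)=\{(Ay,0)\},\qquad \cQ^-(t,y)=\{(By,0)\},
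\end{gathered}
\end{equation}
where $0<B\le1\le A$ and $B<A$. The data are autonomous, so we allow all $t\le T$.

The travel time from $x$ to $z$ is $d(x,z)=\max_\pm\,\ln(z/x)/\tau^\pm$, and $R(t,x)=\{y:t+d(x,y)\le T\}$. Put $\Gamma=-\infty$ for $t>T$. Then $\Gamma$ is upper semicontinuous in all its variables. By the triangle inequality for $d$,
\begin{equation}\label{Gmono}
\Gamma(t',x',\cdot)\le\Gamma(t,x,\cdot)\qquad\text{if }t'\ge t+d(x,x').
\end{equation}

Fix $(t,x)$ and $m\in[Bx,Ax]$. Let $(W_r)_{r\ge0}$ be a Brownian motion started at $m$, with its usual filtration. Until $W$ hits $0$, define a continuous process $Z$ by
$$Z_0=x,\qquad BZ\le W\le AZ,$$
and the rule that $Z$ increases only when $W=AZ$ and decreases only when $W=BZ$. Thus $Z$ follows alternately the running maximum of $W/A$ and the running minimum of $W/B$. Between two changes of direction $W$ must cross the band. So $Z$ has finitely many monotone pieces on each compact interval of its lifetime.

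Let $S_r$ be $t$ plus the sum of the travel times $d$ over the monotone pieces of $Z$ on $[0,r]$. The process $Z$ is a play operator applied to $W$, and $S-t$ is a weighted truncated variation of $\ln W$; compare \cite{L}. Put
$$Y_r=\Gamma(S_r,Z_r,W_r),\qquad \zeta=\inf\{r:S_r>T\}.$$
On $[0,\zeta]$ we have $Z\in R(t,x)$. So $W$ stays there in a compact subset of $(0,\infty)$, and $\zeta<\infty$ almost surely. After $\zeta$ we have $Y=-\infty$.

We also introduce a binomial scheme with step $\delta\in(0,1]$. For $m\in[Bx,Ax]$, let
\begin{equation}\label{scheme}
V_\delta(t,x,m)=\begin{cases}U_1(t,x,m)&\text{if }T-\delta<t\le T,\\[2pt] \widehat{\phi_{o,V_\delta}}(m)&\text{if }t\le T-\delta.\end{cases}
\end{equation}
Here $o$ is the pair of orders at time $t+\delta$ and prices $z^\pm=xe^{\tau^\pm\delta}$. By backward induction,
\begin{equation}\label{sand}
\Gamma\le U\le V_\delta\le U_1 .
\end{equation}
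Indeed, the first two inequalities follow from (\ref{fix}) and (\ref{dual}). For the last one, an affine majorant of $\Gamma(t,x,\cdot)$ also majorizes $U_1(t+\delta,z^\pm,\cdot)$, by (\ref{Gmono}). It therefore majorizes $\phi_{o,V_\delta}$.

We shall use the compactness theorem of Baxter and Chacon \cite{BC} (see also \cite{Me}) in the following form. Let $\eta$ be a finite stopping time. Every sequence of stopping times $\le\eta$ has a subsequence $(\rho_p)$ for which there is a monotone family of stopping times $\rho^e\le\eta$, $e\in(0,1)$, such that
$$\E X_{\rho_p}\to\int_0^1\E X_{\rho^e}\,de$$
for every bounded continuous process $X$ on $[0,\eta]$.

\begin{theo}\label{th:stop}
Assume (\ref{IM}), and let $\Phi$ be upper semicontinuous. Then
\begin{multline}\label{rep}
v(t,x,\theta)=\max\Big\{U^+(t,x)-\theta(A-1)x,\ \ U^-(t,x)-\theta(B-1)x,\\
\max_{Bx\le m\le Ax}[\Gamma(t,x,m)-\theta(m-x)]\Big\}.
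\end{multline}
For $m\in[Bx,Ax]$, and in particular for $U^\pm$,
\begin{equation}\label{stop}
U(t,x,m)=\sup_{\rho\le\zeta}\E\,\Gamma(S_\rho,Z_\rho,W_\rho)=\lim_{\delta\to0}V_\delta(t,x,m),
\end{equation}
where $\rho$ ranges over stopping times.
\end{theo}

\begin{proof}
Taking the orders with $z=x$ in (\ref{P}) gives ``$\le$'' in (\ref{rep}). Conversely, $v$ dominates the first two terms by (\ref{leg}), and the third by (\ref{P}) and (\ref{order}).

Denote the supremum in (\ref{stop}) by $V(t,x,m)$. In view of (\ref{sand}), it remains to prove $V\le U$ and $\limsup V_\delta\le V$.

\emph{Step 1: $V\le U_j$ for all $j$.} This is clear for $j=0$. Assume it for $j$. Let $\ell$ cover two orders $o^\pm$ at $(t,x)$ relative to $U_j$, and let $\sigma\le\infty$ be the first time at which $W\in\{n^-,n^+\}$. Take $\rho\le\zeta$.

On $\{\rho\le\sigma\}$, (\ref{Gmono}) gives $Y_\rho\le\Gamma(t,x,W_\rho)\le\ell(W_\rho)$.

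On $\{\rho>\sigma\}$, let $(s,z,n,0)$ be the order that is reached. By construction $Z_\sigma=z$, and hence $S_\sigma\ge s$. The strong Markov property, (\ref{Gmono}) and the induction hypothesis give
$$\E[Y_\rho\mid\mathcal F_\sigma]\le V(s,z,n)\le U_j(s,z,n)\le\ell(W_\sigma).$$
Since $W$ is bounded on $[0,\zeta]$, we get $\E Y_\rho\le\E\,\ell(W_{\rho\wedge\sigma})=\ell(m)$. Thus $V\le U_{j+1}$.

\emph{Step 2: embedding of the scheme.} Take a sequence $\delta\to0$ along which $V_\delta(t,x,m)$ tends to its upper limit. We may assume that all its terms are finite. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $Z$ equals one of the two values $Z_{\sigma_i}e^{\tau^\pm\delta}$. This is also the first time at which $W$ reaches $AZ_{\sigma_i}e^{\tau^+\delta}$ or $BZ_{\sigma_i}e^{\tau^-\delta}$.

At stage $i$, choose a two-point law that attains $V_\delta(t+i\delta,Z_{\sigma_i},W_{\sigma_i})$, and run $W$ until it hits one of its atoms. This happens no later than $\sigma_{i+1}$, also in the first case of (\ref{scheme}). If the atom is the unit price of an order, and $\phi_{o,V_\delta}$ equals the continuation value there, go to stage $i+1$. Otherwise stop.

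We obtain a stopping time $\rho_\delta$ and a last stage $i$ with $\sigma_i\le\rho_\delta\le\sigma_{i+1}$. With $t_\delta=t+i\delta$ and $x_\delta=Z_{\sigma_i}$,
\begin{equation}\label{emb}
V_\delta(t,x,m)=\E\,\Gamma(t_\delta,x_\delta,W_{\rho_\delta}).
\end{equation}
All the $\rho_\delta$ are bounded by the exit time $\eta$ of $W$ from a fixed compact subinterval of $(0,\infty)$.

Let $N_*$ be the number of monotone pieces of $Z$ on $[0,\eta]$. During a complete stage on which $Z$ is monotone, $S$ increases by exactly $\delta$. During any stage, each monotone piece adds at most a constant times $\delta$. Hence, for some constant $c$,
\begin{equation}\label{clock}
|S_{\rho_\delta}-t_\delta|+|Z_{\rho_\delta}-x_\delta|\le c\,(N_*+1)\delta\longrightarrow0\qquad\text{a.s.}
\end{equation}

\emph{Step 3: the limit.} Extract a subsequence by the Baxter--Chacon theorem. On the range of our processes $\Gamma$ is upper semicontinuous and bounded above. It is therefore the decreasing limit of bounded Lipschitz functions $\Gamma_q$. By (\ref{emb}), (\ref{clock}) and bounded convergence,
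$$\lim V_\delta(t,x,m)\le\lim\E\,\Gamma_q(S_{\rho_\delta},Z_{\rho_\delta},W_{\rho_\delta})=\int_0^1\E\,\Gamma_q(S_{\rho^e},Z_{\rho^e},W_{\rho^e})\,de .$$
As $q\to\infty$, the right side decreases to $\int_0^1\E Y_{\rho^e}\,de$. For each $e$, either $\rho^e\le\zeta$ almost surely or $\E Y_{\rho^e}=-\infty$. So the integral is at most $V(t,x,m)$.
\end{proof}

\section{Viscosity characterization of the value function}

In this section $\Phi$ is finite and continuous on the cone $\{By\le m\le Ay\}$. This is the case for every continuous payoff when the final position is closed at the trading rates. We have
$$\Gamma(t,x,m)=\max\{\Phi(y,m):\ y\in R(t,x)\cap[m/A,m/B]\}.$$
So $\Gamma$ is finite and continuous on $\{t\le T,\ m\in H(t,x)\}$. For $c\in[B,A]$ put
$$\partial^\pm=\frac{\partial}{\partial t}+\tau^\pm x\frac{\partial}{\partial x},\qquad\kappa^+(c)=\frac{A-c}{A\tau^+},\qquad\kappa^-(c)=\frac{c-B}{B|\tau^-|}.$$
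On $(-\infty,T)\times(0,\infty)$ we consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
u^+&=\max\Big\{u^-+\kappa^+(B)\,\partial^+u^+,\ \max_{B\le c\le A}\big[\Gamma(t,x,cx)+\kappa^+(c)\,\partial^+u^+\big]\Big\},\\
u^-&=\max\Big\{u^++\kappa^-(A)\,\partial^-u^-,\ \max_{B\le c\le A}\big[\Gamma(t,x,cx)+\kappa^-(c)\,\partial^-u^-\big]\Big\},
\end{aligned}\right.
\end{equation}
with the terminal condition
\begin{equation}\label{tc}
u^+(T,x)=\Phi(x,Ax),\qquad u^-(T,x)=\Phi(x,Bx).
\end{equation}

\begin{defi}
A pair $(u^+,u^-)$ of real upper semicontinuous functions on $(-\infty,T]\times(0,\infty)$ is a viscosity subsolution of (\ref{sys}) if the following holds. Whenever $\psi$ is $C^1$ and $u^\pm-\psi$ has a local maximum at a point with $t<T$, the corresponding line of (\ref{sys}) holds there with ``$\le$'' and with $\partial^\pm\psi$ in place of $\partial^\pm u^\pm$. Supersolutions are defined with lower semicontinuity, local minima and ``$\ge$''. A solution is both a subsolution and a supersolution.
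\end{defi}

\begin{lem}\label{lem:comp}
If $u$ is a subsolution, $w$ is a supersolution and $u^\pm\le w^\pm$ at $t=T$, then $u^\pm\le w^\pm$ everywhere.
\end{lem}

\begin{proof}
Use the variables $p=(t,X)$ with $X=\ln x$, so that $\partial^\pm=\partial_t+\tau^\pm\partial_X$. Let
$$g(p)=r+(1+\max_\pm|\tau^\pm|)\,t-\sqrt{1+X^2},\qquad\chi=\varepsilon/g\quad\text{on the bounded set }\{g>0,\ t\le T\}.$$
Then $\partial^\pm\chi<0$, and $\chi\to\infty$ as $g\to0$. Suppose that $M=\max_\pm\max(u^\pm-w^\pm-\chi)>0$. By symmetry, say that it is attained for the sign $+$.

Let $(p_\gamma,p'_\gamma)$ maximize
$$u^+(p)-w^+(p')-\chi(p)-|p-p'|^2/(2\gamma),$$
with $p'$ in the compact set $\{g\ge0,\ t\le T\}$. As $\gamma\to0$ along a subsequence, both points tend to a maximum point $\hat p$ of $u^+-w^+-\chi$, and $u^+(p_\gamma)-w^+(p'_\gamma)\to M+\chi(\hat p)$. The point $\hat p$ has $g>0$ and $t<T$.

The $\partial^+$ derivatives of the two test functions differ by $\partial^+\chi(p_\gamma)<0$. We subtract the two viscosity inequalities, using the entry that attains the maximum for $u^+$. This bounds $u^+(p_\gamma)-w^+(p'_\gamma)$ by one of
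$$\max_{B\le c\le A}\big[\Gamma(t_\gamma,x_\gamma,cx_\gamma)-\Gamma(t'_\gamma,x'_\gamma,cx'_\gamma)\big],\qquad u^-(p_\gamma)-w^-(p'_\gamma)+\kappa^+(B)\,\partial^+\chi(p_\gamma).$$
In the limit, either $M+\chi(\hat p)\le0$ or $M\le M+\kappa^+(B)\,\partial^+\chi(\hat p)<M$. Both are impossible. So $M\le0$, and we let $\varepsilon\to0$ and then $r\to\infty$.
\end{proof}

\begin{theo}\label{th:visc}
Assume (\ref{IM}), and let $\Phi$ be finite and continuous on $\{By\le m\le Ay\}$. Then $(U^+,U^-)$ is continuous, and it is the unique viscosity solution of (\ref{sys})--(\ref{tc}). No growth condition is needed.
\end{theo}

\begin{proof}
We apply the method of Barles and Souganidis \cite{BS} to
$$V_\delta^+(t,x)=V_\delta(t,x,Ax),\qquad V_\delta^-(t,x)=V_\delta(t,x,Bx).$$
By (\ref{sand}) these functions are locally bounded, uniformly in $\delta$. Let $\overline u^\pm$ and $\underline u^\pm$ be their upper and lower half-relaxed limits.

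\emph{Terminal condition.} Let $(t,x)\to(T,x_0)$. Then $\max H(t,x)\to Ax_0$, so any laws on $H(t,x)$ with mean $Ax$ concentrate at $Ax_0$. Hence $U_1(t,x,Ax)$ and $\Gamma(t,x,Ax)$ both tend to $\Phi(x_0,Ax_0)$. By (\ref{sand}), $\overline u^+$ and $\underline u^+$ satisfy (\ref{tc}). The sign $-$ is symmetric.

\emph{One step of the scheme.} Let $t\le T-\delta$, $\phi=\phi_{o,V_\delta}$, $n^+=Az^+$ and $n^-=Bz^-$. Since $a$ and $b$ are strictly increasing, the equality in Lemma \ref{lem:ray}(ii) also holds at $n^\pm$. By (\ref{sand}) it follows that $\phi(n^\pm)=V_\delta^\pm(t+\delta,z^\pm)$. Put
$$\pi=\frac{V_\delta^+(t+\delta,z^+)-V_\delta^+(t,x)}{n^+-Ax}.$$
Testing $\widehat\phi(Ax)$ with the law on $\{p,n^+\}$ gives
\begin{equation}\label{step}
V_\delta^+(t,x)\ge\phi(p)+(Ax-p)\,\pi\qquad\text{for }n^-\le p\le Ax .
\end{equation}
If an optimal law charges $n^+$, equality holds in (\ref{step}) for some $p$. Otherwise, note that the optimal $X$ has mean $Ax$ and satisfies $X\le Ax+O(\delta)$, so that $\E|X-Ax|=O(\delta)$. Also $\phi$ is bounded on $[n^-,n^+]$ and equals $\Gamma(t,x,\cdot)$ on $(n^-,n^+)$. In this case, therefore,
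\begin{equation}\label{step2}
V_\delta^+(t,x)\le\Gamma(t,x,Ax)+o(1),
\end{equation}
locally uniformly in $(t,x)$.

\emph{Viscosity inequalities.} Let $\overline u^+-\psi$ have a strict local maximum at $(t_0,x_0)$, with $t_0<T$. Along a sequence $\delta\to0$ there are points $(t,x)\to(t_0,x_0)$ that maximize $V_\delta^+-\psi$ on a fixed neighbourhood up to $\delta^2$, and at which $V_\delta^+\to\overline u^+(t_0,x_0)$. At these points
$$\pi\le\frac{\partial^+\psi(t_0,x_0)}{A\tau^+x_0}+o(1).$$
Along a subsequence, one of three cases occurs.
\begin{itemize}
\item Equality holds in (\ref{step}) with $p=n^-$. Then $\overline u^+\le\overline u^-+\kappa^+(B)\,\partial^+\psi$ at $(t_0,x_0)$.
\item Equality holds with $p>n^-$ and $p/x\to c$. Then $\overline u^+\le\Gamma(t_0,x_0,cx_0)+\kappa^+(c)\,\partial^+\psi$.
\item (\ref{step2}) holds. Then the last inequality holds with $c=A$.
\end{itemize}
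This is the subsolution inequality. At a strict local minimum of $\underline u^+-\psi$ the bound on $\pi$ is reversed. Then (\ref{step}) with $p=n^-$ and with $p=cx$ gives the supersolution inequality. The second equation is treated symmetrically.

Lemma \ref{lem:comp} now gives $\overline u^\pm\le\underline u^\pm$, while (\ref{stop}) gives $\underline u^\pm\le U^\pm\le\overline u^\pm$. So $(U^+,U^-)$ is a continuous solution. It is unique by Lemma \ref{lem:comp}.
\end{proof}

\section{The digital option}

We keep (\ref{IM}) and put
$$\mu^+=\frac{A}{A-B},\qquad\mu^-=\frac{B}{A-B}.$$

\begin{lem}\label{lem:runs}
Let $W_0\in\{Ax,Bx\}$. The lengths of the successive rises and falls of $\ln Z$ are independent and exponentially distributed, with parameter $\mu^+$ for a rise and $\mu^-$ for a fall.
\end{lem}

\begin{proof}
We use Lehoczky's formula \cite{Le}. Let a Brownian motion start at $m$ and have running maximum $\overline W$, and let $w$ be positive and continuous. Then $\overline W$ reaches $m'$ before $\overline W-W$ reaches $w(\overline W)$ with probability $\exp(-\int_m^{m'}dn/w(n))$.

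During a rise, $AZ$ is the running maximum, and the rise ends when $\overline W-W=\overline W/\mu^+$. So its length exceeds $l$ with probability $e^{-\mu^+l}$. During a fall, $BZ$ is the running minimum $\underline W$, and the fall ends when $W-\underline W=\underline W/\mu^-$. The formula applied to $-W$ gives $e^{-\mu^-l}$. These laws do not depend on the starting level, so the strong Markov property gives independence.
\end{proof}

\begin{rem}
On the clock $S$, the process $\ln Z$ is therefore a telegraph process, with velocities $\tau^\pm$ and switching rates $\mu^\pm|\tau^\pm|$. Suppose $\Phi(y,m)=g(m)$ on the cone, with $g$ convex. Then $Y=g(W)$ is a submartingale on $[0,\zeta]$, and $\rho=\zeta$ is optimal. So $U^\pm$ are expectations for the telegraph process. Its backward equations are (\ref{sys}) with only the first entry of each maximum. This explains why the system found in \cite{BET} is linear.
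\end{rem}

The digital option pays $1$ if $y(T)\ge K$. Let the final position be closed at the bid $B_0y$ and the ask $A_0y$, where $B\le B_0\le1\le A_0\le A$. Thus $\Phi(y,m)=\mathbf 1_{\{y\ge K\}}$ for $B_0y\le m\le A_0y$. We assume
\begin{equation}\label{cond}
\frac{\ln(B_0/B)}{|\tau^-|}\le\frac{\ln(A/B_0)}{\tau^+}.
\end{equation}
This holds in particular when $B_0=B$. Put
$$K'=\frac{B_0K}{A},\qquad D=\ln\frac{K'}{x},\qquad\Lambda=\frac{T-t-\ln(K/x)/\tau^+}{1/\tau^++1/|\tau^-|}.$$

\begin{theo}\label{th:dig}
Assume (\ref{IM}) and (\ref{cond}). The price $v(t,x,0)$ of the digital option is $0$ if $\Lambda<0$. It is $1$ if $\Lambda\ge0$ and $x\ge K'$. If $\Lambda\ge0$ and $x<K'$, then
$$v(t,x,0)=e^{-\mu^+D}\left[1+D\int_0^\Lambda e^{-(\mu^++\mu^-)l}\sqrt{\frac{\mu^+\mu^-}{l(D+l)}}\;I_1\Big(2\sqrt{\mu^+\mu^-\,l(D+l)}\Big)\,dl\right],$$
where $I_1$ is the modified Bessel function of the first kind of order one.
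\end{theo}

\begin{proof}
By (\ref{rep}), $v(t,x,0)\ge\Gamma(t,x,x)\ge0$. Not trading costs at most $1$, and it costs $0$ if $\Lambda<0$. If $\Lambda\ge0$ and $x\ge K'$, then $y=\max(x,K)$ lies in $R(t,x)$ and $B_0y\in[Bx,Ax]$. So (\ref{rep}) gives $v(t,x,0)\ge\Gamma(t,x,B_0y)=1$. We now assume $\Lambda\ge0$ and $x<K'$.

\emph{Step 1: the stopping problem.} Let $L_r$ be the total fall of $\ln Z$ on $[0,r]$. Let $\sigma$ be the first time at which $W=B_0K$, that is, $Z=K'$. Put $\Delta=L_\sigma$, with $\Delta=\infty$ if $W$ hits $0$ first. For $r\le\sigma$ we have $Z_r\le K'\le K$, and the total rise of $\ln Z$ is $\ln(Z_r/x)+L_r$. Hence
\begin{equation}\label{slack}
S_r+d(Z_r,K)=T-\Big(\frac1{\tau^+}+\frac1{|\tau^-|}\Big)(\Lambda-L_r).
\end{equation}
The reward $Y$ takes values in $\{-\infty,0,1\}$. If $Y_r=1$, then $W_r\ge B_0K$, so $r\ge\sigma$. Moreover some price $\ge K$ lies in $R(S_r,Z_r)\subset R(S_\sigma,Z_\sigma)$. By (\ref{slack}) this forces $\Delta\le\Lambda$. So (\ref{stop}) gives $U(t,x,m)\le\PP_m(\Delta\le\Lambda)$.

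Conversely, let $\rho=\sigma\wedge\inf\{r:L_r>\Lambda\}$. By (\ref{slack}), $\rho\le\zeta$, and $Y_\rho=1$ if $\Delta\le\Lambda$. If $\Delta>\Lambda$, then $W_\rho=BZ_\rho$. In that case (\ref{slack}) and (\ref{cond}) give
$$T-S_\rho=d(Z_\rho,K)\ge d(K',K)\ge d(Z_\rho,W_\rho/B_0).$$
So $W_\rho/B_0\in R(S_\rho,Z_\rho)$, and $Y_\rho\ge0$. Therefore $U(t,x,m)=\PP_m(\Delta\le\Lambda)$ for $m\in[Bx,Ax]$.

Starting from $Bx$, the process $W$ must reach $Ax$ before $B_0K$, and $Z=x$ when it first does so. Hence $U^-\le U^+$, by the strong Markov property. For $\theta=0$ the third term of (\ref{rep}) is $0$, because $Ax<B_0K$. Thus
$$v(t,x,0)=\PP_{Ax}(\Delta\le\Lambda).$$

\emph{Step 2: the law of $\Delta$.} Let $X_q$ be the total fall of $\ln Z$ at the moment when its total rise passes $q$. By Lemma \ref{lem:runs}, $X$ is a compound Poisson process of rate $\mu^+$, with exponential jumps of parameter $\mu^-$. On $(0,\infty)$ the law of $X_q$ has the density
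\begin{align*}
p_q(l)&=e^{-\mu^+q-\mu^-l}\sum_{i\ge1}\frac{(\mu^+\mu^-q)^i\,l^{i-1}}{i!\,(i-1)!}\\
&=e^{-\mu^+q-\mu^-l}\sqrt{\frac{\mu^+\mu^-q}{l}}\;I_1\big(2\sqrt{\mu^+\mu^-ql}\big).
\end{align*}
The first passage time of $q-X_q$ at the level $D$ is $D+\Delta$. It equals $D$ with probability $e^{-\mu^+D}$. By Kendall's identity \cite{Ke}, its density at $q>D$ is $(D/q)\,p_q(q-D)$. Integrating over $D<q\le D+\Lambda$ gives the formula.
\end{proof}

As $T\to\infty$ with $x<K'$, the price tends to $\PP_{Ax}(\Delta<\infty)=Ax/(B_0K)$. This is the cost of buying $1/(B_0K)$ shares and holding them.

\begin{thebibliography}{99}

\bibitem{BD} P. Bank and Y. Dolinsky, Super-replication with fixed transaction costs. \emph{Ann. Appl. Probab.} 29 (2019); arXiv:1610.09234.

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4 (1991), 271--283.

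\bibitem{BC} J. R. Baxter and R. V. Chacon, Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40 (1977), 169--181.

\bibitem{BET} P. Bernhard, N. El Farouq and S. Thiery, Robust control approach to option pricing: a representation theorem and fast algorithm. \emph{SIAM J. Control Optim.} 46 (2007), 2280--2302.

\bibitem{book} P. Bernhard, J. C. Engwerda, B. Roorda, J. M. Schumacher, V. Kolokoltsov, P. Saint-Pierre and J.-P. Aubin, \emph{The Interval Market Model in Mathematical Finance: Game-Theoretic Methods}. Birkh\"auser, 2013.

\bibitem{BV} P. Boyle and T. Vorst, Option replication in discrete time with transaction costs. \emph{J. Finance} 47 (1992), 271--293.

\bibitem{CYLK} L. Chen, Q. Yu, H. Lawrence and A. Karbasi, Minimax regret of switching-constrained online convex optimization: no phase transition. arXiv:1910.10873.

\bibitem{DS} Y. Dolinsky and H. M. Soner, Robust hedging with proportional transaction costs. \emph{Finance Stoch.} 18 (2014); arXiv:1302.0590.

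\bibitem{E} B. El Asri, Deterministic minimax impulse control in finite horizon: the viscosity solution approach. \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 63--77.

\bibitem{EBB} N. El Farouq, G. Barles and P. Bernhard, Deterministic minimax impulse control. \emph{Appl. Math. Optim.} 61 (2010), 353--378.

\bibitem{EB} N. El Farouq and P. Bernhard, Proportional transaction costs in the robust control approach to option pricing: the uniqueness theorem. \emph{Appl. Math. Optim.} 72 (2015).

\bibitem{JK} E. Jouini and H. Kallal, Martingales and arbitrage in securities markets with transaction costs. \emph{J. Econom. Theory} 66 (1995), 178--197.

\bibitem{Ke} D. G. Kendall, Some problems in the theory of dams. \emph{J. Roy. Statist. Soc. Ser. B} 19 (1957).

\bibitem{K} V. N. Kolokoltsov, Game theoretic analysis of incomplete markets: emergence of probabilities, nonlinear and fractional Black--Scholes equations. arXiv:1105.3053.

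\bibitem{Le} J. P. Lehoczky, Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.} 5 (1977), 601--607.

\bibitem{L} R. M. \L ochowski, On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloq. Math.} 132 (2013).

\bibitem{Me} P.-A. Meyer, Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon. \emph{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math. 649, Springer, 1978.

\bibitem{RZ} A. Roux and T. Zastawniak, American options under proportional transaction costs: pricing, hedging and stopping algorithms for long and short positions. \emph{Acta Appl. Math.} 106 (2009); arXiv:0709.1589.

\bibitem{TBO} S. Thiery, P. Bernhard and G. J. Olsder, Robust control approach to digital option pricing: synthesis approach. \emph{Annals of the International Society of Dynamic Games} 10, Birkh\"auser, 2009.

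\bibitem{V} V. Vovk, Continuous-time trading and the emergence of probability. \emph{Finance Stoch.} 16 (2012), 561--609.

\bibitem{Y} J. Yong, Zero-sum differential games involving impulse controls. \emph{Appl. Math. Optim.} 29 (1994), 243--261.

\end{thebibliography}

\end{document}
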